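# Convex Minimization over Stiefel Manifold: An Accuracy Threshold for the Dependence on Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the number of subgradient queries needed to find an $\varepsilon$-nearly stationary point of a convex $L$-Lipschitz function over the Stiefel manifold $\mathrm{St}(n,r)$. Written out in full, the known guarantee is $O(\sqrt r\,(L/\varepsilon)^4)$. We show that whether the factor $\sqrt r$ is needed depends on the accuracy, with a threshold at $\varepsilon\asymp L/\sqrt{\ln r}$. Above the threshold, a new deterministic method needs only $r^{o(1)}$ queries, and $\exp(O(\sqrt{\ln r}))$ queries when $\varepsilon/L$ is fixed. Below it, every randomized algorithm needs $r^{1/2-o(1)}$ queries for large $n$, even if it may return a saddle point or a maximizer. In particular, any dimension-free bound must be at least $\exp(\Omega(L^2/\varepsilon^2))$. The method rests on a Riemannian subgradient inequality in which curvature is traded for an additive error.

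**Key words** — Orthogonality constraint, nonsmooth optimization, oracle complexity, recursive regularization, lower bounds.

## 1 Introduction

This paper concerns the problem

$$\text{minimize } f(X)\quad\text{subject to } X\in \mathrm{St}(n,r):=\{X\in\mathbb R^{n\times r}:X^\top X=I_r\}.\tag{1}$$

Here $f:\mathbb R^{n\times r}\to\mathbb R$ is convex and possibly nonsmooth. Its subgradients have Frobenius norm at most $L$ on the ball $\mathcal B=\{X:\|X\|_2\le2\}$. The target accuracy is $\varepsilon\le L$, and we write $\kappa=L/\varepsilon$.

### 1.1 Motivations

Li, Chen, Deng, Qu, Zhu and So [1] proved that Riemannian subgradient methods find an $\varepsilon$-nearly stationary point of (1) in $O(\varepsilon^{-4})$ iterations. Two of their applications, dual principal component pursuit and orthogonal dictionary learning, have convex objectives and may have many columns.

Their Riemannian subgradient inequality [1, Theorem 1(a)] says that a convex function behaves on $\mathrm{St}(n,r)$ like an $L$-weakly convex one. After that step, convexity is not used again. The resulting bound is linear in the initial gap $f(X_0)-\min f$, which can be as large as $2L\sqrt r$.

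However, the negative curvature in that inequality comes from an $r\times r$ matrix of Frobenius norm at most $L$. Few of its eigenvalues can be of order $L$. This suggests the following question.

> *Does a convex objective on $\mathrm{St}(n,r)$ really cost a factor $\sqrt r$?*

### 1.2 Main contributions

Let $Q(r,\kappa)$ be the worst-case number of queries, defined in Section 2.2. For all sufficiently large $r$ and $\kappa$ we prove

$$\exp\big(c\min\{\kappa^2,\ln r\}\big)\ \le\ Q(r,\kappa)\ \le\ \exp\big(C\kappa\sqrt{\ln r}\big).$$

Moreover, when $r\to\infty$ and $\kappa=r^{o(1)}$,

$$\frac{\ln Q(r,\kappa)}{\ln r}\longrightarrow\begin{cases}0&\text{if }\kappa/\sqrt{\ln r}\to0,\\[2pt] 1/2&\text{if }\kappa/\sqrt{\ln r}\to\infty.\end{cases}$$

The upper bound (Section 4) holds for every $n\ge r$ and uses only queries on the manifold. The lower bound (Section 5) holds for $n\ge r^3$ and allows infeasible queries. Thus the factor $\sqrt r$ can be reduced to $r^{o(1)}$ at every fixed accuracy, yet its exponent is optimal among bounds polynomial in $1/\varepsilon$.

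These are worst-case results with large constants. We do not propose the method for practical use.

### 1.3 Connections with prior arts

**Nonsmooth optimization over Stiefel manifold.** The closest works are [1] and the independent paper of Davis, Drusvyatskiy and Shi [2] on proximally smooth sets. Both extend the Moreau envelope analysis of [3], and both give $O(\sqrt r\kappa^4)$ for (1). Later work makes the iterations cheaper [4] or removes the retraction [5]. We know of no earlier bound for this class with a smaller power of $r$, and of no lower bound that settles this power.

**Weakly convex optimization in Euclidean space.** Li and Pan [6] show that for sufficiently small $\varepsilon$ the bound of [3] is optimal, including its linear dependence on the gap. Large gaps in that setting are the subject of [7]. Euclidean lower bounds do not transfer directly to (1), for two reasons. Adding $\frac\tau2\|X\|_F^2$ to make a function convex costs order $\tau\sqrt r$ in the Lipschitz constant. Also, compactness creates maximizers and saddle points, and all of them must be hard to find.

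**Techniques that we borrow.** Accumulating regularizers of increasing strength is Allen-Zhu's idea for making gradients small in convex optimization [8]. Our inner loop either descends or certifies, as do methods for Goldstein stationarity [9, 10], and it uses online gradient descent [11]. Our lower bound uses product gates and the random rotation argument as in [12]. The new ingredients are the choice of regularizers from the spectrum of a Lagrange multiplier, the near-orthogonality of their residuals, and a tree of gates that becomes convex at a cost of only $\sqrt{\ln r}$.

### 1.4 Notations

We abbreviate $\mathrm{St}=\mathrm{St}(n,r)$. The Frobenius, spectral and nuclear norms are $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$. We write $\mathrm{sym}(B)=(B+B^\top)/2$, and $S_+$ for the positive part of a symmetric matrix $S$. The letters $c,C,C_1,\dots$ denote positive absolute constants.

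## 2 Preliminaries

### 2.1 Geometry of Stiefel manifold

The tangent space at $X$ is $T_X=\{\xi:\mathrm{sym}(X^\top\xi)=0\}$. For $X,Y\in\mathrm{St}$ put

$$N_X(Y):=I-\mathrm{sym}(X^\top Y)=\tfrac12(Y-X)^\top(Y-X).$$

For every symmetric $A$ we have

$$0\preceq N_X(Y)\preceq2I,\qquad \mathrm{tr}\,N_X(Y)=\tfrac12\|Y-X\|_F^2,\qquad\langle A,N_X(Y)\rangle=-\langle XA,Y-X\rangle.\tag{2}$$

The projection of $Y-X$ onto $T_X$ is $\zeta=Y-X\,\mathrm{sym}(X^\top Y)$. Hence

$$Y-X=\zeta-XN_X(Y),\qquad\|\zeta\|_2\le2,\qquad\|\zeta\|_F\le\|Y-X\|_F.\tag{3}$$

For $\xi\in T_X$, the polar retraction $R=\mathrm{Retr}_X(\xi)=(X+\xi)(I+\xi^\top\xi)^{-1/2}$ satisfies

$$\|R-X\|_F\le\|\xi\|_F,\qquad\|N_X(R)\|_F\le\|X+\xi-R\|_F\le\tfrac12\|\xi\|_2\|\xi\|_F.\tag{4}$$

The first inequality is a case of [1, Lemma 1]. The others follow from $N_X(R)=\mathrm{sym}(X^\top(X+\xi-R))$ and $X+\xi-R=R((I+\xi^\top\xi)^{1/2}-I)$.

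### 2.2 Stationarity measure and oracle model

We use the measure of [1, Section 4.1] with their choice $\lambda=1/(4L)$:

$$\Theta(X)=4L\|\hat X-X\|_F,\qquad\hat X\in\operatorname*{argmin}_{Y\in\mathrm{St}}\ f(Y)+2L\|Y-X\|_F^2.$$

Our proofs apply to any choice of $\hat X$. Comparing $\hat X$ with $X$ gives $\|\hat X-X\|_F\le1/2$.

A query at $X\in\mathcal B$ returns $f(X)$ and $\partial f(X)$. Let $Q(r,\kappa)$ be the least $q$ such that, for every $n\ge r$, some randomized algorithm with at most $q$ queries has the following guarantee. On every instance of (1), it returns $X\in\mathrm{St}$ with $\Theta(X)\le L/\kappa$ with probability at least $1/2$.

For the Riemannian subgradient method with stepsize $\alpha$, inequality (44) of [1] reads

$$f_\lambda(X_{k+1})\le f_\lambda(X_k)-\tfrac38\alpha\,\Theta^2(X_k)+2\alpha^2L^3,$$

where $f_\lambda(X)$ is the minimum value in the definition of $\hat X$. The function $f_\lambda$ varies by at most $2L\sqrt r$. Taking $\alpha=c\varepsilon^2/L^3$, returning a uniformly random iterate and applying Markov's inequality gives

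$$Q(r,\kappa)\le C\sqrt r\,\kappa^4.\tag{5}$$

## 3 A Scale-Dependent Riemannian Subgradient Inequality

Every long range of scales contains a level at which a matrix can be truncated cheaply.

**Lemma 1.** *Let $S$ be symmetric and let $\theta_1,t>0$. There is $\theta\in[\theta_1,e^t\theta_1]$ such that the matrix $W$ obtained by clipping the eigenvalues of $S$ to $[0,\theta]$ satisfies*

$$\langle S,N\rangle\le\langle W,N\rangle+\frac{\|S\|_F^2}{t\theta}\qquad\text{whenever }0\preceq N\preceq2I.$$

*Proof of Lemma 1.* Choose $\theta$ to minimize $\theta\,\mathrm{tr}(S-\theta I)_+$ on the interval. We have $\int_0^\infty\mathrm{tr}(S-xI)_+\,dx\le\frac12\|S\|_F^2$, and the interval has measure $t$ under $dx/x$. So the minimum is at most $\|S\|_F^2/(2t)$. Since $S-W\preceq(S-\theta I)_+$, we get $\langle S-W,N\rangle\le2\,\mathrm{tr}(S-\theta I)_+$. ∎

**Theorem 1.** *Let $X\in\mathrm{St}$, $G\in\partial f(X)$ and $\theta_1,t>0$. There is $\theta\in[\theta_1,e^t\theta_1]$ such that, for all $Y\in\mathrm{St}$,*

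$$f(Y)\ge f(X)+\langle\mathcal P_{T_X}G,Y-X\rangle-\frac\theta2\|Y-X\|_F^2-\frac{L^2}{t\theta}.$$

*Proof of Theorem 1.* Write $G=\mathcal P_{T_X}G+XS$ with $S=\mathrm{sym}(X^\top G)$. Combine convexity, (2) and Lemma 1. ∎

Lipschitz continuity alone gives an additive error of order $L^2/\theta$. The gain is the factor $1/t$. It lets us add a regularizer of strength $\theta$ while disturbing the gradient by only $O(L/\sqrt t)$. The next section does this repeatedly, with $W$ in place of $\theta I$.

## 4 Subpolynomial Complexity

Throughout this section we scale $f$ so that $L=1$, and set

$$t=4\cdot10^4\kappa^2+80\kappa\sqrt{\ln r},\qquad K=e^t,\qquad\eta=1/K.$$

### 4.1 Certificates and their residuals

**Definition 1.** A *certificate at scale* $\theta>0$ is a triple $(X,g,A)$ with $X\in\mathrm{St}$, $g\in\mathbb R^{n\times r}$ and $A=W+\eta\theta I$, where $0\preceq W\preceq\theta I$, $\|W\|_F\le2$ and $\|g\|_2\le16\eta\theta$, such that

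$$f(Y)-f(X)\ge\langle g,Y-X\rangle-\langle A,N_X(Y)\rangle-\frac5{t\theta}\qquad\text{for all }Y\in\mathrm{St}.\tag{6}$$

We call $g$ the residual. To a certificate we attach the regularized function

$$\psi(Y)=f(Y)-\langle g,Y-X\rangle+2\langle A,N_X(Y)\rangle.$$

By (6),

$$\psi(Y)-\psi(X)\ge\langle A,N_X(Y)\rangle-\frac5{t\theta}.\tag{7}$$

By (2), we can recenter $\psi$ at any $Z\in\mathrm{St}$. With $g_Z:=g-2(Z-X)A$,

$$\psi(Y)-\psi(Z)=f(Y)-f(Z)-\langle g_Z,Y-Z\rangle+2\langle A,N_Z(Y)\rangle.\tag{8}$$

The next lemma shows that residuals add in squares. The reason is that $g$ has small spectral norm, while the main part of the increment has small nuclear norm.

**Lemma 2.** *If $\|g\|_F\le1$ and $\psi(Z)\le\psi(X)$, then $\|g_Z\|_F^2\le\|g\|_F^2+100/t$ and $\|g_Z\|_2\le16\theta$.*

*Proof of Lemma 2.* Put $\Delta=Z-X$. By (7), $\langle A,\Delta^\top\Delta\rangle\le10/(t\theta)$. Since $\eta\theta I\preceq A\preceq2\theta I$ and $t\ge10$,

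$$\|\Delta A\|_F^2\le\frac{20}t,\qquad\|\Delta\|_F\le\frac1{\sqrt\eta\,\theta}.$$

Using $\|\Delta W\|_*\le\|\Delta\|_F\|W\|_F$, we obtain

$$|\langle g,\Delta A\rangle|\le\|g\|_2\|\Delta W\|_*+\eta\theta\|g\|_F\|\Delta\|_F\le33\eta\theta\|\Delta\|_F\le33\sqrt\eta.$$

Therefore $\|g_Z\|_F^2\le\|g\|_F^2+132\sqrt\eta+80/t\le\|g\|_F^2+100/t$. Finally, $\|\Delta\|_2\le2$ gives $\|g_Z\|_2\le16\eta\theta+8\theta\le16\theta$. ∎

### 4.2 Descent in a spectral trust region

**Proposition 1.** *Suppose a certificate at scale $\theta$ satisfies $\|g\|_F^2+100/t\le1$, and put $\rho=\eta^3/\theta$. With at most $5K^6$ queries on $\mathrm{St}$, one can find $Z\in\mathrm{St}$ with $\psi(Z)\le\psi(X)$ and a symmetric $S$ with $\|S\|_F\le2$ such that, for all $Y\in\mathrm{St}$,*

$$f(Y)-f(Z)\ge\langle g_Z,Y-Z\rangle-\langle S,N_Z(Y)\rangle-6\eta\|Y-Z\|_F-13\rho.\tag{9}$$

*Proof of Proposition 1.* Start at $Z=X$ and proceed in rounds. A round uses the convex set

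$$\mathcal C=\{\xi\in T_Z:\|\xi\|_2\le\eta,\ \|\xi\|_F\le\rho\}.$$

Set $\xi_1=0$ and $J=\lceil4K^2\rceil$. For $j=1,\dots,J$, query $R_j=\mathrm{Retr}_Z(\xi_j)$ and take any $G_j\in\partial f(R_j)$. If $\psi(R_j)\le\psi(Z)-\eta\rho$, replace $Z$ by $R_j$ and start a new round. Otherwise set

$$D_j=G_j-g_Z,\qquad\xi_{j+1}=\mathcal P_{\mathcal C}\Big(\xi_j-\frac\rho{2\sqrt J}D_j\Big).$$

Stop when a round ends without a replacement. By (7), there are at most $5/(t\theta\eta\rho)\le K^4/2$ replacements, which gives the query bound.

Consider the last round. Lemma 2 gives $\|g_Z\|_F\le1$, so $\|D_j\|_F\le2$. Let $D$ be the average of the $D_j$. Telescoping $\|\xi_j-\xi\|_F^2$ gives the usual regret bound

$$\frac1J\sum_j\langle D_j,\xi_j-\xi\rangle\le\frac{2\rho}{\sqrt J}\le\eta\rho\qquad\text{for all }\xi\in\mathcal C.\tag{10}$$

The function $\varphi(Y)=f(Y)-f(Z)-\langle g_Z,Y-Z\rangle$ is convex and has the subgradient $D_j$ at $R_j$. By (2) and (4),

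$$2\langle A,N_Z(R_j)\rangle\le2\eta\rho+\eta\theta\rho^2\le3\eta\rho.$$

No replacement occurred, so (8) gives $\varphi(R_j)\ge-4\eta\rho$. Convexity and (4) now yield $\varphi(Y)\ge\langle D_j,Y-Z-\xi_j\rangle-5\eta\rho$. Averaging and applying (10), we get

$$\varphi(Y)\ge\langle D,Y-Z-\xi\rangle-6\eta\rho\qquad\text{for all }Y\in\mathrm{St},\ \xi\in\mathcal C.\tag{11}$$

Taking $Y=Z$ shows that $\langle D,\xi\rangle\ge-6\eta\rho$ on $\mathcal C$.

Now fix $Y$, put $d=\|Y-Z\|_F$, and write $Y-Z=\zeta-ZN_Z(Y)$ as in (3). The matrix $\zeta/(2/\eta+d/\rho)$ lies in $\mathcal C$, so $\langle D,\zeta\rangle\ge-12\rho-6\eta d$. Substituting this into (11) with $\xi=0$ proves (9) with $S=\mathrm{sym}(Z^\top D)$. ∎

### 4.3 The method and its complexity

Start from any $X\in\mathrm{St}$ with $g=0$, $W=0$ and $\theta=1/(t\sqrt r)$. Repeat the following stage.

1. Compute $Z$ and $S$ by Proposition 1. If $\theta\ge1$, return $Z$.
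2. Apply Lemma 1 to $S$ with $\theta_1=K\theta$, obtaining $\theta'\in[K\theta,K^2\theta]$ and $W'$.
3. Replace $(X,g,W,\theta)$ by $(Z,g_Z,W',\theta')$.

**Theorem 2.** *For every $n\ge r$ and $\kappa\ge1$, this deterministic method returns $Z$ with $\Theta(Z)\le\varepsilon$ after at most $\exp(C(\kappa^2+\kappa\sqrt{\ln r}))$ queries, all on $\mathrm{St}$.*

*Proof of Theorem 2.* The scale grows by a factor of at least $K$ per stage. So there are at most $M=3+(\ln r)/(2t)$ stages, and the choice of $t$ gives

$$\frac{100M}t=\frac{300}t+\frac{50\ln r}{t^2}\le\Big(\frac\varepsilon8\Big)^2.\tag{12}$$

We claim that after $i$ stages we hold a certificate with $\|g\|_F^2\le100i/t$. For $i=0$, inequality (6) follows from $f(Y)-f(X)\ge-2\sqrt r$.

For the inductive step, (12) allows us to apply Proposition 1. Lemma 2 gives the required bound on $\|g_Z\|_F$, and also $\|g_Z\|_2\le16\theta\le16\eta\theta'$. With $N=N_Z(Y)$, the three error terms in (9) satisfy

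$$\langle S,N\rangle\le\langle W',N\rangle+\frac4{t\theta'},\qquad6\eta\|Y-Z\|_F\le\eta\theta'\,\mathrm{tr}N+\frac{18\eta}{\theta'},\qquad13\rho\le\frac{13\eta}{\theta'}.$$

These follow from Lemma 1, the AM–GM inequality and $\theta'\le K^2\theta$, respectively. Since $31\eta\le1/t$, inequality (6) holds at scale $\theta'$. This proves the claim.

In the last stage $\rho\le\eta^3$, and $\|g_Z\|_F\le\varepsilon/8$ by (12). Put $d=\|\hat Z-Z\|_F$. The definition of $\hat Z$ and (9) give

$$-2d^2\ge f(\hat Z)-f(Z)\ge-(\varepsilon/8+6\eta)d-d^2-13\eta^3.$$

Hence $d\le\varepsilon/8+6\eta+\sqrt{13\eta^3}\le\varepsilon/4$, which means $\Theta(Z)\le\varepsilon$. Since $M\le t$, the number of queries is at most $5MK^6\le e^{8t}$. ∎

## 5 Lower Bound

We hide many directions and force the algorithm to discover them in order. A plain chain of $T$ gates has Lipschitz constant of order $\sqrt T$. We use a tree instead, in which opening a large gate switches off the whole subtree below it. A gate opens when a norm is large, whatever the signs. This is what rules out easy saddle points and maximizers.

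### 5.1 The hard instance

Let $H\ge1$, and let $m$ be an even integer larger than a suitable absolute constant. Put

$$\Lambda=300m,\qquad\delta=m^{-3/4},\qquad\ell_h=\Lambda^h,\qquad s_h=\delta\ell_h.$$

Assume $2\Lambda^{2H}\le r$. Fix disjoint column blocks $X_0,\dots,X_H$ of $X$, where $X_h$ has $\ell_h^2$ columns.

Take the complete ordered $m$-ary tree with leaves at height $0$ and root at height $H$. To each node $\nu$ of height $h$ attach $V_\nu\in\mathrm{St}(n,\ell_h^2)$, with mutually orthogonal ranges. Together these matrices have $\sum_hm^{H-h}\Lambda^{2h}\le r$ columns. Define

$$z_\nu=V_\nu^\top X_h/s_h,\qquad e_h=I_{\ell_h^2}/\ell_h,\qquad a_\nu=\langle z_\nu,e_h\rangle.$$

We abbreviate $|z|=\|z\|_F$, so that $|e_h|=1$.

Fix two smooth nondecreasing functions on $\mathbb R$. The first, $\sigma$, equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, and has $\sigma'\le2$. The second, $\chi$, is odd, equals the identity on $[-3,3]$, is constant on $[4,\infty)$, and has $\chi'\le1$. Set

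$$u_\nu=\sigma(|z_\nu|),\qquad p_\nu=\sigma(|z_\nu|-1),\qquad b_\nu=\chi(a_\nu)\in[-4,4].$$

For a leaf $\mu$, let $F_\mu=\frac{s_{-1}}{20}\cdot\frac m2\,b_\mu$. For a node $\mu$ of height $h\ge1$, label its children $1,\dots,m$ and let

$$F_\mu=s_{h-1}\sum_{i=1}^mu_ib_i+\frac{s_{h-1}}{20}\,b_\mu\sum_{i>m/2}p_i+\max_{1\le i\le m}\Big\{F_i+\frac{s_{h-1}}{20}\,\omega_i\Big\},\tag{13}$$

where $\omega_i=\sum_{j<i}(p_j-1)-p_i$. Write $F=F_{\rm root}$.

For all values of the $z_\nu$, a node of height $h$ satisfies $|F_\mu|\le6ms_{h-1}=s_h/50$. This is clear for leaves. For other nodes, $\max_i\omega_i\in[-1,0]$, so induction gives $|F_\mu|\le s_{h-1}(4m+m/10+1/50+1/20)$. Since $2/50<1/20$, we obtain a selection rule:

$$\text{if }\omega_j\le\omega_i-1\text{ for some }i,\text{ then branch }j\text{ does not attain the maximum in (13).}\tag{14}$$

### 5.2 Convexity and Lipschitz constant

For a root-to-leaf path $\pi=(\pi_H,\dots,\pi_0)$, let $F^\pi$ be the smooth function obtained by following $\pi$ at every maximum. Then $F=\max_\pi F^\pi$. We call $\pi$ *active* at $X$ if it attains this maximum, that is, if it takes a maximizing branch at every node.

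At a height $h<H$, the function $F^\pi$ involves only the $m$ children of $\pi_{h+1}$. For such a node $\nu$, differentiating (13) with respect to $z_\nu$ gives

$$M_\nu:=\frac1{s_h}\frac{\partial F^\pi}{\partial z_\nu}=\nabla(u_\nu b_\nu)+w_\nu\nabla p_\nu+q_\nu\nabla b_\nu,\tag{15}$$

where $|w_\nu|\le5/20$ and $0\le q_\nu\le c_1:=m/(40\Lambda)=1/12000$. For the root, only the last term is present. We have $q_\nu=c_1$ if $\nu$ lies on $\pi$ and either $\nu$ is a leaf or all its children have $p_i=1$.

It follows that $M_\nu=\alpha_\nu e_h+\beta_\nu z_\nu$ with $|\alpha_\nu|\le2$ and $|\beta_\nu||z_\nu|\le9$, and that $\beta_\nu=0$ when $|z_\nu|\le1$. The gradient of $F^\pi$ with respect to $X_h$ is

$$G_h^\pi=\sum_\nu V_\nu M_\nu=\frac1{\ell_h}\sum_\nu\alpha_\nu V_\nu+\frac1{s_h}\Big(\sum_\nu\beta_\nu V_\nu V_\nu^\top\Big)X_h.$$

The $V_\nu$ are orthogonal and $\delta\sqrt m\le1$, so

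$$\|G_h^\pi\|_F\le11\sqrt m\ \text{ everywhere},\qquad\|G_h^\pi\|_2\le11/s_h\ \text{ on }\mathrm{St}.\tag{16}$$

**Lemma 3.** *There are absolute constants $C_1,C_2$ such that*

$$f(X):=F(X)+C_1m\sum_{h=0}^H\frac{\|X_h\|_F^2-\ell_h^2}{s_h}$$

*is an instance of (1) with $L=C_2m^2\sqrt H$. It equals $F$ on $\mathrm{St}$.*

*Proof of Lemma 3.* As functions of $z_\nu$, each of $u_\nu,p_\nu,b_\nu$ has its value, gradient and Hessian bounded by absolute constants. Here we use that $\sigma$ vanishes on $(-\infty,1]$ and is constant on $[2,\infty)$.

Up to an additive constant, the node $\pi_h$ contributes to $F^\pi$ at most $3m$ terms. Each is a product of at most two of these functions, at heights $h-1$ or $h$, with a coefficient of modulus at most $s_{h-1}$. A displacement $E$ of $X$ moves a variable of height $h$ by at most $\|E_h\|_F/s_h$. Hence

$$|\nabla^2F^\pi(X)[E,E]|\le C_1m\sum_h\|E_h\|_F^2/s_h.$$

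So $f$ is a maximum of smooth convex functions. On $\mathcal B$ we have $\|X_h\|_F\le2\ell_h$. By (16), the $h$-th block of the gradient of each piece then has norm at most $11\sqrt m+4C_1m/\delta$. Summing squares over the $H+1$ blocks proves the bound on $L$. The added term vanishes on $\mathrm{St}$. ∎

### 5.3 Location of the stationary points

**Proposition 2.** *If $X\in\mathrm{St}$ and $|z_{\rm root}(X)|<1$, then $\Theta(X)\ge c_1/4$.*

*Proof of Proposition 2.* Let $Y=\hat X$, and evaluate everything at $Y$. Since $\|Y-X\|_F\le1/2$ and $s_H\ge1$, we have $|z_{\rm root}|\le2$.

*Step 1: there is a node $\nu$, of some height $h$, with $|z_\nu|\le3$ and $\langle M_\nu,e_h\rangle\ge c_1$ for every active path.*

We walk down from the root, keeping a node $\mu$ that lies on all active paths and has $|z_\mu|\le2$.

Suppose that $\mu$ is a leaf, or that all its children have $|z_i|\ge3$. Then $q_\mu=c_1$, $\nabla b_\mu=e_h$ and $\nabla p_\mu=0$. Also $\langle\nabla(u_\mu b_\mu),e_h\rangle\ge0$, because $a\chi(a)\ge0$. By (15), we can take $\nu=\mu$.

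Otherwise let $i$ be the first child with $|z_i|<3$.

- If $|z_i|>2$, then $u_i=1$ locally and $\chi'(a_i)=1$. By (15), the inner product for $\nu=i$ is at least $1-2\cdot\frac5{20}=\frac12$.
- If $|z_i|\le2$, then $\omega_i=0$ and $\omega_j\le-1$ for all $j\ne i$. By (14), every active path passes through $i$, and we continue with $\mu=i$.

The walk stops at a leaf at the latest.

*Step 2: a common descent direction.* Let

$$\xi=\ell_h^{-1}(V_\nu Y_h^\top-Y_hV_\nu^\top)Y.$$

The matrix in parentheses is skew-symmetric, so $\xi\in T_Y$. Also $\|\xi\|_F\le2$. The blocks of $\xi$ are

$$\xi_h=V_\nu e_h-\delta Y_hz_\nu,\qquad\xi_j=-\ell_h^{-1}Y_hV_\nu^\top Y_j\quad(j\ne h).$$

For $j\ne h$, the block $\xi_j$ has spectral norm at most $1/\ell_h$ and rank at most $\min\{\ell_h,\ell_j\}^2$. So (16) gives

$$|\langle G_j^\pi,\xi_j\rangle|\le\|G_j^\pi\|_2\|\xi_j\|_*\le11\delta^{-1}\Lambda^{-|j-h|}.$$

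For every active $\pi$, and for $m$ large enough, we conclude that

$$\langle\nabla F^\pi,\xi\rangle\ge c_1-33\delta\sqrt m-\frac{22}{\delta(\Lambda-1)}\ge c_1-34m^{-1/4}\ge\frac{c_1}2.$$

*Step 3.* Along the curve $x\mapsto\mathrm{Retr}_Y(-x\xi)$, the right derivative of $f$ at $x=0$ is at most $-c_1/2$. The derivative of $2L\|\cdot-X\|_F^2$ is at most $2\Theta(X)$. Since $Y$ minimizes the sum of these two functions, $\Theta(X)\ge c_1/4$. ∎

### 5.4 Query complexity

List the nodes in post-order, so that subtrees appear from left to right and each node follows its descendants. Call a leaf *essential* if its path uses only children with labels at most $m/2$. The *index* of a node is the number of essential leaves listed no later than it. Every index is at least $1$, and the root has index $T=(m/2)^H$.

Let $f^{(k)}$ be obtained from $f$ by setting $V_\nu=0$ for all nodes of index greater than $k$. The proof of Lemma 3 applies to $f^{(k)}$ as well.

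**Lemma 4.** *For $k\ge1$, we have $f=f^{(k)}$ on the open set*

$$\mathcal O_k=\{X:|z_\nu(X)|<1\text{ for all }\nu\text{ of index at least }k\}.$$

*Proof of Lemma 4.* On $\mathcal O_k$, in both functions, $u_\nu=p_\nu=0$ for all nodes of index at least $k$. So a node $\nu$ of index greater than $k$ can enter only through $b_\nu$ in $F_\nu$.

If $\nu$ is not a leaf, its children with labels above $m/2$ have the same index as $\nu$. The coefficient of $b_\nu$ therefore vanishes.

If $\nu$ is a leaf, it is not the first one. So it is the leftmost leaf in the subtree of child $i+1$ of some node, with $i\ge1$. Its predecessor in the list is child $i$ of that node, which has index at least $k$. Thus $p_i=0$ and $\omega_{i+1}=\omega_i-1-p_{i+1}$. By (14), the branch containing $\nu$ can be deleted from both functions on $\mathcal O_k$.

After these deletions the two formulas coincide. ∎

**Theorem 3.** *There are absolute constants $m_0,C$ with the following property. Let $m\ge m_0$ be even, let $H\ge1$, and suppose*

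$$r\ge2(300m)^{2H},\qquad n\ge r^3,\qquad\kappa\ge Cm^2\sqrt H.$$

*Then every randomized algorithm with fewer than $(m/2)^H$ queries succeeds with probability at most $1/10$ on some instance of (1).*

*Proof of Theorem 3.* By scaling, we may take $L$ as in Lemma 3. For $C$ large we then have $\varepsilon<c_1/4$. Draw the matrices $V_\nu$ jointly as a uniformly random orthonormal family.

We may assume that the algorithm makes $T-1$ queries. Consider the auxiliary run in which its $k$-th query $X^k$ is answered using $f^{(k)}$, and call the output $X^T$. Then $X^k$ is determined by the random seed and the matrices of index less than $k$.

Condition on these. If $\nu$ has index at least $k$, each column of $V_\nu$ is a uniform unit vector in a subspace of dimension at least $n-r$. For $\nu$ of height $h$, since $X^k\in\mathcal B$,

$$\mathbb P\big(|z_\nu(X^k)|\ge1\big)\le\mathbb E|z_\nu(X^k)|^2\le\frac{\ell_h^2\cdot4\ell_h^2}{(n-r)s_h^2}\le\frac{2r\,m^{3/2}}{n-r}.$$

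There are at most $2m^{2H}$ pairs $(k,\nu)$, and $m^{3/2}\le m^{2H}\le r/100$. By a union bound, with probability at least $9/10$ we have $X^k\in\mathcal O_k$ for all $k\le T$.

On this event, Lemma 4 shows that $f$ and $f^{(k)}$ agree near $X^k$ for every $k$. By induction, the run on $f$ is then the auxiliary run. Its output has $|z_{\rm root}(X^T)|<1$, so $\Theta(X^T)>\varepsilon$ by Proposition 2. Averaging over the $V_\nu$ gives one instance on which the algorithm fails with probability at least $9/10$. ∎

## 6 The Accuracy Threshold

**Theorem 4.**

*(a) For all $r\ge2$ and $\kappa\ge1$, we have $Q(r,\kappa)\le\exp(C\kappa\sqrt{\ln r})$.*

*(b) For all $r,\kappa\ge C$, we have $Q(r,\kappa)\ge\exp(c\min\{\kappa^2,\ln r\})$.*

*(c) For each $\gamma>0$ there is $C_\gamma$ such that $Q(r,\kappa)\ge r^{1/2-\gamma}$ whenever $r\ge C_\gamma$ and $\kappa\ge C_\gamma\sqrt{\ln r}$.*

*Consequently, as $r\to\infty$, we have $Q(r,\kappa)\le r^{o(1)}$ if and only if $\kappa=o(\sqrt{\ln r})$. If $\kappa/\sqrt{\ln r}\to\infty$ and $\kappa=r^{o(1)}$, then $Q(r,\kappa)=r^{1/2+o(1)}$.*

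*Proof of Theorem 4.* For (a), use Theorem 2 when $\kappa\le\sqrt{\ln r}$, and (5) otherwise.

For (b), fix an even $m\ge m_0$. The largest $H$ allowed in Theorem 3 is at least a constant multiple of $\min\{\kappa^2,\ln r\}$.

For (c), choose an even $m\ge m_0$ and then $H$ so that

$$\frac{\ln(m/2)}{2\ln(300m)}\ge\frac{1-\gamma}2,\qquad H=\Big\lfloor\frac{\ln(r/2)}{2\ln(300m)}\Big\rfloor.$$

For large $r$ we have $1\le H\le\ln r$, so Theorem 3 applies once $\kappa\ge Cm^2\sqrt{\ln r}$. It gives $Q\ge\frac2m(r/2)^{(1-\gamma)/2}$, which exceeds $r^{1/2-\gamma}$ for large $r$.

The last assertions follow from (a)–(c) and (5). ∎

Taking $\kappa$ of order $\sqrt{\ln r}$ in (c) rules out every bound of the form $r^{a}\,\mathrm{poly}(\kappa)$ with $a<1/2$. The lower bounds also apply to the larger weakly convex class of [1].

## 7 Conclusion

For convex objectives on the Stiefel manifold, the exponent of $r$ in the query complexity moves from $0$ to $1/2$ as $\varepsilon$ passes through $L/\sqrt{\ln r}$. Both bounds come from one count. The spectrum of the Lagrange multiplier has about $\ln r$ relevant scales, and they share a squared Frobenius norm of $L^2$. A hard instance spends about $\varepsilon^2$ on each scale. When the total is too small for that, the method finds cheap scales and regularizes there.

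Several questions remain open. For $\kappa\ll\sqrt{\ln r}$, our bounds place $\ln Q$ only between the orders $\kappa^2$ and $\kappa\sqrt{\ln r}$. Below the threshold accuracy, we have not determined the power of $\kappa$ that accompanies $\sqrt r$. The lower bound needs $n\gg r$, so it does not cover the orthogonal group. Finally, the proof of Theorem 2 uses convexity, and we have not decided whether a similar bound holds for $L$-weakly convex objectives.

## References

[1] X. Li, S. Chen, Z. Deng, Q. Qu, Z. Zhu, and A. M.-C. So, "Nonsmooth optimization over Stiefel manifold: Riemannian subgradient methods," arXiv:1911.05047, version of December 2019.

[2] D. Davis, D. Drusvyatskiy, and Z. Shi, "Stochastic optimization over proximally smooth sets," arXiv:2002.06309, 2020.

[3] D. Davis and D. Drusvyatskiy, "Stochastic model-based minimization of weakly convex functions," *SIAM Journal on Optimization*, vol. 29, no. 1, pp. 207–239, 2019.

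[4] A. Y.-M. Cheung, J. Wang, M.-C. Yue, and A. M.-C. So, "Randomized submanifold subgradient method for optimization over Stiefel manifolds," arXiv:2409.01770, 2024.

[5] Z. Cui, T. Hu, B. Gao, and R. Gu, "Retraction-free nonsmooth optimization on the Stiefel manifold: Subgradient and proximal landing methods," arXiv:2610.30617, 2026.

[6] J. Li and S. Pan, "Optimal oracle complexity for weakly convex optimization," arXiv:2608.03246, 2026.

[7] "Large initial gaps in weakly convex optimization," arXiv:2612.06342, 2026.

[8] Z. Allen-Zhu, "How to make the gradients small stochastically: Even faster convex and nonconvex SGD," in *Advances in Neural Information Processing Systems*, 2018.

[9] J. Zhang, H. Lin, S. Jegelka, S. Sra, and A. Jadbabaie, "Complexity of finding stationary points of nonconvex nonsmooth functions," in *International Conference on Machine Learning*, 2020.

[10] A. Cutkosky, H. Mehta, and F. Orabona, "Optimal stochastic non-smooth non-convex optimization through online-to-non-convex conversion," in *International Conference on Machine Learning*, 2023.

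[11] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," in *International Conference on Machine Learning*, 2003.

[12] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points I," *Mathematical Programming*, vol. 184, pp. 71–120, 2020.
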